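# Online Control of Unknown Linear Systems against Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown, partially observed linear system under adversarial disturbances and adversarial strongly convex costs. The benchmark is the best stable policy in an arbitrary class of nonlinear feedback policies. For unknown systems, square-root regret was previously available only against linear policies, with bounds that grow with the number of outputs.

We give a deterministic algorithm whose regret over $T$ rounds with $m$ inputs is $\tilde O(m\sqrt T)$ plus a term measuring the difficulty of online regression with the class. The state and output spaces may be infinite-dimensional. The regret is $\tilde O(m\sqrt T+\ln N)$ against $N$ policies, and $\tilde O(\sqrt T)$ against a ball in the reproducing kernel Hilbert space of any bounded kernel. For fixed $m$, our lower bounds match up to logarithmic factors for every class of bounded Lipschitz static laws that contains the constant laws.

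## 1 INTRODUCTION

In online control, a learner steers a dynamical system while costs and disturbances are revealed one round at a time. In the nonstochastic version of the problem (Agarwal et al., 2019), both are chosen by an adversary. Performance is measured by *regret*, the excess cost over the best policy of a benchmark class run on the same sequence.

Most of the theory uses linear benchmarks. These are optimal for quadratic costs and Gaussian noise, but they have no such status under arbitrary costs and disturbances. Saturation, gain scheduling, kernel machines and neural networks all give nonlinear feedback laws. When the system is known, the learner can compute what each such law would have done and aggregate the results (Xu, 2026).

An unknown system makes this harder, because the policies have to be simulated in an estimated model. A model of accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ to acquire, and it may misjudge a policy's total cost by $\varepsilon T$. Balancing the two gives regret $T^{2/3}$. For strongly convex costs, Simchowitz (2020) obtained $\tilde O(\sqrt T)$. His argument uses the linearity of the benchmark, pays polynomial factors in the output dimension, and assumes an oblivious adversary.

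We remove these three restrictions and determine the minimax regret. The main observation is that the error made in simulating a stable feedback policy is at most $O(\varepsilon)$ *times the distance between that policy's inputs and the learner's own*. Strong convexity supplies a negative term that is quadratic in the same distance. The model error therefore costs only $\varepsilon^2T$, and what remains is a prediction problem with no memory and no switching cost.

### Overview of Main Results

The first result separates the cost of learning the system from the cost of learning the policy.

**Result 1 (Arbitrary policy classes, informal).** *For any policy class, Algorithm 1 has regret $\tilde O(m\sqrt T+\Gamma_T)$ against the stable policies in the class, where $\Gamma_T$ is determined by the sequential covering numbers of the class.*

For $N$ policies, $\Gamma_T\le\ln N$. For a ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of any bounded kernel, $\Gamma_T=\tilde O(B\sqrt{mT})$. The learner is not told which policies are stable.

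**Result 2 (Linear policies, informal).** *Against stable linear dynamic controllers, a polynomial-time version of the algorithm has regret $O(m\sqrt T\ln T)$, whatever the state and output dimensions.*

**Result 3 (Minimax regret, informal).** *Fix $m$. For every class of bounded Lipschitz static laws containing the constants, Result 1 is optimal up to logarithmic factors. If the class has sequential dimension of order $\delta^{-p}$ at scale $\delta$, the minimax regret is $\tilde\Theta(T^{\max\{1/2,\,1-1/p\}})$.*

**Related Work.** For unknown systems and linear benchmarks, Hazan et al. (2020) prove $T^{2/3}$ regret with convex costs. Simchowitz et al. (2020) treat partial observation and obtain $\sqrt T$ with strongly convex costs and partly stochastic noise. Simchowitz (2020), the closest work to ours, removes the stochastic component. The idea of absorbing model error into the curvature of the costs comes from these last two papers. Perdomo et al. (2021) study infinite-dimensional states under Gaussian noise. Given a warm start, they obtain $T^{1/2+1/(2\alpha)+o(1)}$ when the noise eigenvalues decay as $j^{-\alpha}$.

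For general benchmarks and *known* dynamics, Bhatia and Sridharan (2020) bound the regret by a sequential complexity plus a stability term, and Xu (2026) obtains $O(\sqrt{T\ln N})$ against $N$ policies. For unknown dynamics, Li et al. (2023) obtain a rate of $\tilde O(N^{1/3}T^{2/3})$ by switching among controllers, and Lin et al. (2024) bound a local notion of regret. These four papers allow more general costs or dynamics than we do. We know of no earlier $\sqrt T$ bound against general nonlinear policy classes for an unknown system under adversarial disturbances.

## 2 PROBLEM STATEMENT

Outputs lie in a nonzero real Hilbert space $\mathcal Y$ and inputs lie in $\mathbb R^m$. The *plant* is an unknown sequence $G=(G_i)_{i\ge1}$ of linear maps from $\mathbb R^m$ to $\mathcal Y$. In round $t=1,\dots,T$, where $T\geq 2$, the learner observes
$$y_t=w_t+(Gu)_t,\qquad (Gu)_t:=\sum_{i=1}^{t-1}G_iu_{t-i}.$$
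It then chooses $u_t$, pays $c_t(y_t,u_t)$, and observes a subgradient $(p_t,q_t)\in\mathcal Y\times\mathbb R^m$ of $c_t$ at $(y_t,u_t)$. A constant $\kappa\ge2$ is known, and $\rho:=1-1/\kappa$.

**Assumption (A1).** $\|G_i\|\le\kappa\rho^i$ for all $i$, and $\|w_t\|\le\kappa$ for all $t$.

**Assumption (A2).** The function $c_t(y,u)-\|u\|^2/\kappa$ is convex and continuous. Every subgradient $(p,q)$ of $c_t$ at $(y,u)$ satisfies $\|p\|+\|q\|\le\kappa(1+\|y\|+\|u\|)$.

An exponentially stable state-space system $(\mathsf A,\mathsf B,\mathsf C)$ with bounded process and sensor noise satisfies (A1). Here $G_i=\mathsf C\mathsf A^{i-1}\mathsf B$, and $w_t$ is the output under zero input. If the system is unstable but a stabilizing output feedback $K_0$ is known, one takes $u_t-K_0y_t$ as the input. Jointly strongly convex costs remain strongly convex after this substitution.

**Stable policies.** A policy $\pi$ maps each history $x_t=(y_{1:t},u_{1:t-1})$ to $\mathbb R^m$. Let $\Phi^\pi(w,r)$ be the input sequence of the perturbed loop
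$$y_t=w_t+(Gu)_t,\qquad u_t=\pi(x_t)+r_t .$$
For the realized disturbances $w$, put $u^\pi=\Phi^\pi(w,0)$ and $y^\pi=w+Gu^\pi$. We call $\pi$ *$\kappa$-stable* if $\|u_t^\pi\|\le\kappa$ for all $t$ and
$$\|\Phi^\pi(w',r')-\Phi^\pi(w'',r'')\|\le\kappa\big(\|w'-w''\|+\|r'-r''\|\big)\tag{1}$$
for all arguments. The norm of a sequence is always its $\ell_2$ norm over time, so (1) is the usual condition of finite incremental gain. The policy need not be differentiable.

**Regret.** Let
$$\operatorname{Reg}(\pi):=\sum_{t=1}^T\big[c_t(y_t,u_t)-c_t(y_t^\pi,u_t^\pi)\big].$$
For a known class $\Pi$, $\operatorname{Regret}(T)$ is the supremum of $\operatorname{Reg}(\pi)$ over the $\kappa$-stable members of $\Pi$. The minimax regret $V_T(\Pi)$ is the smallest worst-case expected regret of a randomized learner under (A1) and (A2). Our main upper bounds hold deterministically for every sequence $(w_t,c_t)$, so they cover adaptive adversaries.

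**Notations.** We write $[z]_R$ for the projection of $z$ onto the centered ball of radius $R$, and $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$. Products of filters are convolutions. The positive constants $c$ and $C$ depend only on $\kappa$ and may change between occurrences.

## 3 ALGORITHMS

### 3.1 Representing the Policy Class

A *response rule* is any sequence of maps $u_{1:t-1}\mapsto y_t$. Running a policy against it produces histories $x_1,\dots,x_T$.

A finite set $\mathcal C$ of policies is a *$\delta$-cover* of $\Pi$ if the following holds. For every $\pi\in\Pi$ and every response rule, some $\pi'\in\mathcal C$ satisfies
$$\|\pi'(x_t)-\pi(x_t)\|\le\delta\quad(t\le T)$$
along the histories produced by $\pi'$. Let $\mathcal N(\delta)$ be the smallest size of a $\delta$-cover. A sup-norm net is a cover, but covers can be finite even when no finite net exists.

For a function $h:(0,1]\to[0,\infty]$, define
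$$\Gamma_T(h):=\sup_{0<\delta\le1}\min\Big\{h(\delta),\ \delta\sqrt{Th(\delta)},\ \delta T\Big\}.\tag{2}$$

### 3.2 The Probe-and-Simulate Algorithm

Set
$$H=\lceil\kappa\ln T\rceil,\qquad\theta=e^{-1/H},\qquad a=H^{1/2}T^{1/4},\qquad\tau=mH.$$
The algorithm first sends one large impulse through each input. Chen and Hazan (2021) also use large impulses to overcome adversarial noise. The algorithm then hands the choice of inputs to a forecaster.

> **Algorithm 1 (Probe-and-Simulate)**
>
> 1. In rounds $1,\dots,\tau$, play $ae_k$ at time $t_k=(k-1)H+1$ for $k=1,\dots,m$. Play $0$ otherwise.
> 2. After observing $y_{\tau+1}$, set $\hat G_ie_k=y_{t_k+i}/a$ for $i\le H$, and $\hat G_i=0$ for $i>H$.
> 3. In each round $t>\tau$, give the forecaster $\hat w_s=y_s-(\hat Gu)_s$ for all $s\le t$, and play its output $u_t$.
> 4. At the end of round $\min\{t+H,T\}$, give it the feedback for round $t$:
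> $$g_t=q_t+\sum_{i=1}^{\min\{H,\,T-t\}}\hat G_i^*\,p_{t+i}.\tag{3}$$

The *simulated inputs* $\hat u^\pi$ of a policy $\pi$ are obtained by running it from round 1 against the response rule $\hat y_t=\hat w_t+(\hat G\hat u)_t$. We put $\bar u_t^\pi=[\hat u_t^\pi]_\kappa$. Both $\hat u_t^\pi$ and $\bar u_t^\pi$ can be computed before $u_t$ is chosen.

### 3.3 The Forecasters

The general forecaster is built from a subroutine $\mathrm{EW}(\mu)$. This subroutine predicts the exponentially weighted average of its experts, with learning rate $2\mu/(L+4)^2$. Here $L=L(\kappa)$ is the bound on $\|g_t\|$ from Lemma 3.

To handle the delay, $\mathrm{EW}(\mu)$ keeps separate weights for each residue of $t$ modulo $H+1$. This device is due to Weinberger and Ordentlich (2002) and was used in control by Foster and Simchowitz (2020). The scales are combined by chaining, as in Gaillard and Gerchinovitz (2015).

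> **Algorithm 2 (Chained forecaster)**
>
> Let $\Lambda=1+\Gamma_T(\ln\mathcal N)$ and $\delta_k=2^{-k}\sqrt{\Lambda/T}$. Let $K$ be the largest integer with $\delta_K\ge\Lambda/T$, and let $\mathcal C_k$ be a smallest $\delta_k$-cover.
>
> - **Level 0.** Run $\mathrm{EW}(\mu_0)$ with $\mu_0=1/(24\kappa)$ on the experts $\bar u_t^{\pi'}$, $\pi'\in\mathcal C_0$. Call its prediction $v_t^0$. Its loss is $v\mapsto\langle g_t,v\rangle+\mu_0\|v-v_t^0\|^2$.
> - **Level $k=1,\dots,K$.** Run $\mathrm{EW}(4^k)$ on the experts $[\bar u_t^{\pi'}-\bar u_t^{\pi''}]_{4^{-k}}$, $(\pi',\pi'')\in\mathcal C_k\times\mathcal C_{k-1}$. Call its prediction $v_t^k$. Its loss is $v\mapsto\langle g_t,v\rangle+4^k\|v\|^2$.
>
> Output $u_t=\sum_{k=0}^Kv_t^k$.

Against linear policies, no cover is needed.

> **Algorithm 3 (Gradient forecaster)**
>
> Let $\phi_t=(\theta^i\hat w_{t-i})_{0\le i<T}$, with $\hat w_s=0$ for $s\le0$. Let $\mathcal K$ be the set of tuples $\Theta=(\Theta_i)_{0\le i<T}$ of linear maps $\mathcal Y\to\mathbb R^m$ with $\sum_i\|\Theta_i\|\le2\kappa$.
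>
> Keep one iterate $\Theta$, initially $0$, for each residue modulo $H+1$. In round $t$, use the iterate of that residue to output $u_t=\Theta\phi_t$. When $g_t$ arrives, replace this iterate by the Hilbert–Schmidt projection of $\Theta-\sqrt{m/T}\,g_t\otimes\phi_t$ onto $\mathcal K$.

If $mH>c_0\sqrt T$, where $c_0=c_0(\kappa)$ is fixed in Lemma 3, the learner instead plays $0$ in every round. It does the same if Algorithm 2 is selected and $\Lambda>T$.

**Computational issues.** Algorithm 2 simulates every member of the covers, so in general it is not efficient. Algorithm 3 uses $\mathcal Y$ only through inner products of observed outputs. Its projection caps the singular values of each block $\Theta_i$, at levels found by a convex program in $T$ variables. Its running time is therefore polynomial in $m$ and $T$.

## 4 MAIN RESULTS

The proofs of Lemma 1 and of the theorems are in the appendices.

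### 4.1 Preliminaries

**Sequential dimension.** Label each internal node of a complete binary tree with a history $x$ and two vectors $v^+,v^-\in\mathbb R^m$ such that $\|v^+-v^-\|\ge4\delta$. The class $\Pi$ *$\delta$-shatters* the tree if, for every root-to-leaf path, some $\pi\in\Pi$ satisfies $\|\pi(x)-v^\sigma\|\le\delta$ at each node of the path. Here $\sigma\in\{+,-\}$ is the branch that the path takes at that node.

Let $d(\delta)$ be the supremum of the depths of shattered trees. This is a vector-valued form of the gapped sequential dimension of Jia et al. (2025). It depends on the policies only as functions, and not on the plant.

**Lemma 1 (Covers from the dimension).** *If all policies in $\Pi$ take values of norm at most $R$, then for $0<\delta\le R$,*
$$\ln\mathcal N(5\delta)\le d(\delta)\ln\big(1+T(3R/\delta)^m\big).$$

**Static classes.** A class is *static* if each of its members has the form $\pi(x_t)=f([y_t]_\kappa)$, where $f$ is $\kappa$-Lipschitz and takes values in the unit ball of $\mathbb R^m$.

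### 4.2 Regret Bound for Arbitrary Policy Classes

**Theorem 1 (Regret against an arbitrary class).** *Assume (A1) and (A2). For every class $\Pi$, Algorithm 1 with the chained forecaster satisfies*
$$\operatorname{Regret}(T)\le C\Big(m\sqrt T\ln T+\Gamma_T(\ln\mathcal N)\ln^2T\Big).$$

**Interpretation of the bound.** The first term pays for the unknown plant and does not depend on the class. The second depends only on the class. If $\ln\mathcal N(\delta)\asymp\delta^{-p}$, then (2) is of order $T^{p/(p+2)}$ for $p\le2$ and $T^{1-1/p}$ for $p\ge2$. These are the rates of online least-squares regression (Rakhlin and Sridharan, 2014). Two cases deserve mention.

**(a) Finite classes.** A class of $N$ policies covers itself, so the regret is $O(m\sqrt T\ln T+\ln N\ln^2T)$. The rate remains $\tilde O(m\sqrt T)$ with as many as $e^{\sqrt T}$ policies.

**(b) Kernel policies.** Here the rate is $\tilde O(\sqrt T)$ without any assumption on the eigenvalues of the kernel.

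**Corollary 1 (RKHS policies).** *Let $k$ be a positive semidefinite kernel on histories with $k(x,x)\le1$. Let $\Pi$ consist of the maps $(f_1,\dots,f_m)$ with $\sum_j\|f_j\|_k^2\le B^2$, where $B\ge1$. Then*
$$\operatorname{Regret}(T)\le C\Big(m\sqrt T\ln T+B\sqrt{mT}\,\ln^{5/2}T\Big).$$

*Proof.* Take a shattered tree of depth $D$ and a uniformly random path $\sigma$. At the $j$-th node of the path, let $\nu_j$ be the unit vector along $v^+-v^-$ and let $\bar v_j$ be the midpoint of $v^+$ and $v^-$. The policy realizing the path satisfies $\sigma_j\langle\nu_j,\pi(x_j)-\bar v_j\rangle\ge\delta$.

The sign $\sigma_j$ is independent of the $j$-th node. Summing over $j$ and taking expectations therefore gives
$$D\delta\le B\,\mathbb E\Big\|\sum_j\sigma_j\,\nu_j\otimes k(x_j,\cdot)\Big\|\le B\sqrt D .$$
Thus $d(\delta)\le B^2/\delta^2$.

We may assume $B\le T$, because $\Gamma_T\le T$. Lemma 1 gives $\ln\mathcal N(\delta)\le CmB^2\delta^{-2}\ln T$ for $\delta\ge1/T$. Smaller $\delta$ contribute at most $1$ to (2). Hence $\Gamma_T(\ln\mathcal N)\le CB\sqrt{mT\ln T}$, and Theorem 1 applies. ∎

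**Proof Sketch for Theorem 1.** Let $E=G-\hat G$, let $\varepsilon$ measure its size, and put $\Delta=u-u^\pi$.

(a) Strong convexity gives $\operatorname{Reg}(\pi)\le\langle g,\Delta\rangle+C\varepsilon\sqrt T\|\Delta\|-\|\Delta\|^2/\kappa$.

(b) The simulation of $\pi$ is a run on the *true* plant with disturbance $w+E(u-\hat u^\pi)$. By (1), $\|\hat u^\pi-u^\pi\|\le2\kappa\varepsilon\|\Delta\|$. This cancellation is related to the one used in internal model control (Garcia and Morari, 1982).

(c) Both errors are proportional to $\|\Delta\|$. Half of the negative term reduces their cost to $C\varepsilon^2T$.

(d) Stability turns covers of the policies into covers of their simulated input sequences. Chaining, together with the other half of the negative term, bounds what remains.

**Remark (Two variants).** If the plant is known, the regret is at most $C(1+\Gamma_T(\ln\mathcal N))\ln^2T$. If the plant is unknown but the disturbances are fixed in advance, the large impulses can be avoided. A randomized version keeps $\|u_t\|\le\kappa+1$ in every round and satisfies Theorem 1 in expectation, with $\ln^{3/2}T$ in the first term. Both claims are proved in Appendix B.4.

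### 4.3 Regret Bound for Linear Policies

**Theorem 2 (Dimension-free regret against linear policies).** *Assume (A1) and (A2). Let $\pi$ be any policy whose closed loop is a linear filter, that is, $\Phi^\pi(w,0)_t=\sum_{i\ge0}F_iw_{t-i}$ for all $w$. Suppose that $\sum_i\rho^{-i}\|F_i\|\le\kappa$. Then Algorithm 1 with the gradient forecaster satisfies*
$$\operatorname{Reg}(\pi)\le Cm\sqrt T\ln T .$$

**Comparison with earlier bounds.** Every exponentially stabilizing linear dynamic controller meets the hypothesis for large enough $\kappa$. The benchmark is thus of the kind used by Simchowitz (2020). Theorem 2 removes from his result the dependence on the output dimension, the obliviousness of the adversary, and the need for curvature in $y$. The exponent $1/2$ also holds in infinite dimension, with no spectral condition on the disturbances.

### 4.4 Lower Bounds and the Minimax Regret

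**Theorem 3 (Lower bounds).** *Let $\kappa\ge32$. The following bounds hold even against an oblivious adversary and with each $c_t$ revealed in full after round $t$.*

*(a) If $\Pi$ contains all constant policies of norm at most $1$ and $T\ge\max\{m^2,80\}$, then $V_T(\Pi)\ge m\sqrt T/320$.*

*(b) If $\Pi$ is a nonempty static class, then $V_T(\Pi)\ge\Gamma_T(d)/5$, even when the plant is known.*

**Corollary 2 (Minimax regret).** *Let $\kappa\ge32$ and $T\ge\max\{m^2,80\}$. For every static class containing the constant policies of norm at most $1$,*
$$c\big(m\sqrt T+\Gamma_T(d)\big)\le V_T(\Pi)\le C\big(m\sqrt T\ln T+m\,\Gamma_T(d)\ln^3T\big).$$

*Proof.* The lower bound is Theorem 3. For the upper bound, Lemma 1 gives $\ln\mathcal N(\delta)\le Cm\,d(\delta/5)\ln T$ when $\delta\ge1/T$. Hence $\Gamma_T(\ln\mathcal N)\le1+Cm\,\Gamma_T(d)\ln T$, and Theorem 1 applies. ∎

## 5 DISCUSSION

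Under strongly convex costs, an unknown linear plant adds $\tilde O(m\sqrt T)$ to the regret, whatever the benchmark class and the output dimension. For static classes containing the constants and for fixed $m$, the minimax regret is $\tilde\Theta(\sqrt T+\Gamma_T(d))$.

Some questions remain. The two sides of Corollary 2 differ by logarithmic factors, and by a factor $m$ in the class term. Our algorithm for RKHS policies is not computationally efficient. Finally, the analysis needs curvature in the input, and it says nothing about costs that are merely convex.

# Appendices

## A PRELIMINARIES

### A.1 Construction of Covers: Proof of Lemma 1

We adapt the experts of Ben-David et al. (2009) and Rakhlin et al. (2015), allowing each expert's outputs to influence its later histories.

Assume $d(\delta)<\infty$. Write $\dim\mathcal V$ for the dimension at scale $\delta$ of a subclass $\mathcal V\subseteq\Pi$, with $\dim\emptyset=-1$. Let $\mathcal P$ be a $\delta$-net of the ball of radius $R$ with $|\mathcal P|\le(3R/\delta)^m$. Put
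$$\mathcal V(x,v)=\{\pi\in\mathcal V:\|\pi(x)-v\|\le\delta\}.$$

Each member of the cover is indexed by a list of at most $d(\delta)$ pairs $(t,v)\in\{1,\dots,T\}\times\mathcal P$ with distinct times. It starts with $\mathcal V=\Pi$ and acts as follows.

- At an unlisted time, it plays its *default*, a point $v\in\mathcal P$ maximizing $\dim\mathcal V(x_t,v)$. Ties are broken in a fixed order.
- At a listed time, it plays the listed point $v$ and replaces $\mathcal V$ by $\mathcal V(x_t,v)$.

This is a policy, since $x_t$ contains the earlier histories. There are at most $(1+T|\mathcal P|)^{d(\delta)}$ lists.

Given $\pi\in\Pi$ and a response rule, build a list forward in time. If the default $v$ is within $5\delta$ of $\pi(x_t)$, leave $t$ unlisted. Otherwise list $(t,v')$, where $v'\in\mathcal P$ is within $\delta$ of $\pi(x_t)$. Then $\pi$ stays in $\mathcal V$, and the error never exceeds $5\delta$.

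At a listed time, $\|v-v'\|>4\delta$. Suppose that $\dim\mathcal V(x_t,v')=\dim\mathcal V$. By the choice of the default, also $\dim\mathcal V(x_t,v)=\dim\mathcal V$. Joining the two shattered trees under the root $(x_t,v,v')$ gives a tree of depth $\dim\mathcal V+1$ shattered by $\mathcal V$, which is impossible.

So every listed time lowers the dimension. Since $\mathcal V$ is never empty, the list has at most $d(\delta)$ entries. ∎

### A.2 Exponential Weights with Delay

**Lemma 2.** *Suppose that $n$ experts $z_t^j$ and centers $o_t$ lie in a centered ball of radius $R$, that $\mu R\le1$, and that $\|g_t\|\le L$. For the losses $\ell_t(v)=\langle g_t,v\rangle+\mu\|v-o_t\|^2$, the predictions $v_t$ of $\mathrm{EW}(\mu)$ satisfy, for every $j$,*
$$\sum_t\big[\ell_t(v_t)-\ell_t(z_t^j)\big]\le\frac{(H+1)(L+4)^2\ln n}{2\mu}.$$

*Proof.* This is the standard argument for exp-concave losses (Cesa-Bianchi and Lugosi, 2006). On the ball, $\|\nabla\ell_t\|\le L+4$ and $\nabla^2\ell_t=2\mu I$. With $\eta=2\mu/(L+4)^2$, we have $\nabla^2\ell_t\succeq\eta\nabla\ell_t\nabla\ell_t^\top$, so $e^{-\eta\ell_t}$ is concave there.

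Hence $e^{-\eta\ell_t(v_t)}$ is at least the weighted average of the numbers $e^{-\eta\ell_t(z_t^j)}$. Within one residue class, each loss arrives before the next prediction. Multiplying these inequalities over the class gives regret at most $(\ln n)/\eta$. Now sum over the $H+1$ classes. ∎

## B ANALYSIS OF PROBE-AND-SIMULATE

### B.1 Preliminary Results

For a filter $X$, let $\|X\|_\theta=\sum_i\theta^{-i}\|X_i\|$. This norm is submultiplicative. It bounds the operator norm of $X$ on both $\ell_2$ and $\ell_\infty$ sequences. Put $E=G-\hat G$ and $\varepsilon=\|E\|_\theta$. Note that $\sum_i\|G_i\|\le\kappa^2$ and $\rho^H\le1/T$.

If the inputs of the learner and of $\pi$ are bounded by constants, then so are their outputs and the subgradients. Convexity then gives
$$\operatorname{Reg}(\pi)\le CT.\tag{4}$$
This proves Theorems 1 and 2 in the cases where the learner plays $0$ throughout. (In Theorem 2, $\|u_t^\pi\|\le\kappa^2$.) We exclude those cases from now on, and we set $b=24\kappa^2$.

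**Lemma 3 (Probing).** *There are constants $c_0$ and $L$, depending only on $\kappa$, such that the following hold when $mH\le c_0\sqrt T$.*

1. *$\varepsilon^2\le CmH/\sqrt T$ and $\varepsilon\le1/(4\kappa)$.*
2. *If $\|u_s\|\le b$ for $\tau<s<t$, then $\|\hat w_s\|\le12\kappa$ for all $s\le t$.*
3. *If $\|u_s\|\le b$ for all $s>\tau$, then $\|g_t\|\le L$ for all $t>\tau$.*

*Proof.* Take $c_0$ small enough that $T\ge8$, $\tau<T$ and $a\le T$. For $1\le i\le H$,
$$y_{t_k+i}=w_{t_k+i}+aG_ie_k+a\sum_{j=1}^{k-1}G_{i+jH}e_{k-j}.$$
Hence $\|E_ie_k\|\le\kappa/a+2\kappa/T\le3\kappa/a$, and so $\|E_i\|\le3\kappa\sqrt m/a$.

For $i>H$ we have $E_i=G_i$. Since $H\ge2\kappa$, we have $\rho/\theta\le\sqrt\rho$, and therefore
$$\sum_{i>H}\theta^{-i}\|G_i\|\le\frac{\kappa(\rho/\theta)^H}{1-\sqrt\rho}\le\frac{2e\kappa^2}{T}.\tag{5}$$
Thus $\varepsilon\le3e\kappa H\sqrt m/a+2e\kappa^2/T$. This gives part 1 after decreasing $c_0$ if necessary.

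For part 2, use $\hat w=w+Eu$. At any time, at most one probe has lag in $[1,H]$, and it contributes at most $3\kappa$. Older probes contribute at most $2\kappa a/T\le2\kappa$ in total. Inputs after round $\tau$ contribute at most $\varepsilon b\le6\kappa$. Adding $\|w_s\|\le\kappa$ gives $12\kappa$.

For part 3, every probe has lag at least $H$ when $t>\tau$. Hence $\|y_t\|\le3\kappa+\kappa^2b$. The claim follows from (A2), (3) and $\sum_i\|\hat G_i\|\le\kappa^2+1$. ∎

**Lemma 4 (Simulation error).** *Suppose that $\varepsilon\le1/(4\kappa)$.*

1. *If $\Phi^\pi(\cdot,0)$ is $\kappa$-Lipschitz, then $\|\hat u^\pi-u^\pi\|\le2\kappa\varepsilon\|u-u^\pi\|$.*
2. *If $\pi\in\Pi$ satisfies (1) and $\mathcal C$ is a $\delta$-cover, then some $\pi'\in\mathcal C$ has $\|\bar u^{\pi'}-\bar u^\pi\|\le2\kappa\delta\sqrt T$.*

*Proof.* For any input sequence $z$, the simulated output is
$$\hat w+\hat Gz=\big(w+E(u-z)\big)+Gz .$$
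Consequently,
$$\hat u^\pi=\Phi^\pi\big(w+E(u-\hat u^\pi),\,0\big).\tag{6}$$
Comparing with $u^\pi=\Phi^\pi(w,0)$ gives
$$\|\hat u^\pi-u^\pi\|\le\kappa\varepsilon\|u-\hat u^\pi\|\le\kappa\varepsilon\big(\|u-u^\pi\|+\|\hat u^\pi-u^\pi\|\big).$$
Rearranging proves part 1.

For part 2, apply the definition of a cover to the response rule given by $\hat G$ and the realized sequence $\hat w$. This yields $\pi'\in\mathcal C$ and a sequence $r$ with $\|r_t\|\le\delta$ such that
$$\hat u^{\pi'}=\Phi^\pi\big(w+E(u-\hat u^{\pi'}),\,r\big).$$
By (1) and (6),
$$\|\hat u^{\pi'}-\hat u^\pi\|\le\kappa\varepsilon\|\hat u^{\pi'}-\hat u^\pi\|+\kappa\delta\sqrt T .$$
Rearrange, and use the fact that projection does not increase distances. ∎

The next lemma holds for any probing phase of any length $\tau$, and for any estimate $\hat G$ supported on lags $1,\dots,H$.

**Lemma 5 (Reduction to forecasting).** *Suppose that $\varepsilon\le1/(4\kappa)$, that $\|u_t\|\le b$ for $t>\tau$, and that $\Phi^\pi(\cdot,0)$ is $\kappa$-Lipschitz. Put $P=\tau+H+\|u_{1:\tau}\|^2$. Then, with $z=\hat u^\pi$,*
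$$\operatorname{Reg}(\pi)\le\sum_{t>\tau}\Big[\langle g_t,u_t-z_t\rangle-\frac{\|u_t-z_t\|^2}{8\kappa}\Big]+C(\varepsilon^2T+P).\tag{7}$$
*If $\pi$ is $\kappa$-stable, then (7) also holds with $z=\bar u^\pi$.*

*Proof.* Let $\Delta=u-u^\pi$, so that $y-y^\pi=G\Delta$. Define $g_t$ by (3) for all $t\le T$, so that $g=q+\hat G^*p$. By (A2),
$$\operatorname{Reg}(\pi)\le\langle p,G\Delta\rangle+\langle q,\Delta\rangle-\frac{\|\Delta\|^2}{\kappa}=\langle g,\Delta\rangle+\langle p,E\Delta\rangle-\frac{\|\Delta\|^2}{\kappa}.\tag{8}$$

By (A1) and (A2), $\|p_{1:n}\|+\|q_{1:n}\|\le C(\sqrt n+\|u_{1:n}\|)$ for every $n$. The sequence $g_{1:\tau}$ involves only the first $\tau+H$ subgradients. Therefore
$$\|p\|+\|g\|\le C\sqrt{T+P},\qquad\|g_{1:\tau}\|\le C\sqrt P .$$

For both choices of $z$, Lemma 4 gives $\|z-u^\pi\|\le2\kappa\varepsilon\|\Delta\|$. For $z=\bar u^\pi$ this uses $\|u_t^\pi\|\le\kappa$, so that projection does not increase the distance to $u_t^\pi$. In particular, $\|u-z\|\le2\|\Delta\|$.

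Write $\Delta=(u-z)+(z-u^\pi)$ in the term $\langle g,\Delta\rangle$ of (8). Apply the Cauchy–Schwarz inequality to $\langle p,E\Delta\rangle$, to $\langle g,z-u^\pi\rangle$, and to the first $\tau$ rounds of $\langle g,u-z\rangle$. This gives
$$\operatorname{Reg}(\pi)\le\sum_{t>\tau}\langle g_t,u_t-z_t\rangle+C\big(\varepsilon\sqrt T+\sqrt P\big)\|\Delta\|-\frac{\|\Delta\|^2}{\kappa}.$$
The middle term is at most $C(\varepsilon^2T+P)+\|\Delta\|^2/(2\kappa)$. Finally, $\|\Delta\|^2/(2\kappa)\ge\|u-z\|^2/(8\kappa)$. ∎

For Algorithm 1 we have $P=mH+H+ma^2$. Lemma 3 then gives
$$\varepsilon^2T+P\le CmH\sqrt T.\tag{9}$$

### B.2 Arbitrary Policy Classes: Proof of Theorem 1

In this subsection, inner products and norms of sequences run over $t>\tau$. The outputs of Algorithm 2 have norm at most $\kappa+\sum_{k\ge1}4^{-k}\le b$. Hence $\|g_t\|\le L$, and Lemma 2 applies at every level.

*Sizes of the covers.* Let $h_k=\ln\mathcal N(\delta_k)$ for $0\le k\le K$. Since $\delta_kT\ge\Lambda>\Gamma_T(\ln\mathcal N)$, definition (2) forces either $h_k<\Lambda$ or $\delta_k^2Th_k<\Lambda^2$. Because $\delta_k^2T=4^{-k}\Lambda$, both cases give
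$$4^{-k}h_k\le\Lambda .$$
Level 0 has $e^{h_0}$ experts, and level $k\ge1$ has $e^{h_k+h_{k-1}}$ experts. So the bound of Lemma 2 is at most $CH\Lambda$ at every level.

*The chain.* Fix a $\kappa$-stable $\pi\in\Pi$ and write $\bar u=\bar u^\pi$. By Lemma 4, there are $\pi_k\in\mathcal C_k$ with
$$\|\bar u^{\pi_k}-\bar u\|\le2\kappa\delta_k\sqrt T .$$
These policies are chosen in hindsight. This is allowed because Lemma 2 holds for all experts on every sequence.

Put $z^0=\bar u^{\pi_0}$, and $z^k=\bar u^{\pi_k}-\bar u^{\pi_{k-1}}$ for $k\ge1$. Then
$$\|z^0-\bar u\|^2\le4\kappa^2\Lambda,\qquad4^k\|z^k\|^2\le36\kappa^2\Lambda\quad(k\ge1).$$

*Levels $k\ge1$.* Let $\tilde z_t^k=[z_t^k]_{4^{-k}}$, which is one of the experts at level $k$. By Lemma 2,
$$\langle g,v^k-\tilde z^k\rangle\le4^k\|z^k\|^2-4^k\|v^k\|^2+CH\Lambda .$$
We also have $\|\tilde z_t^k-z_t^k\|\le4^k\|z_t^k\|^2$, because the left side is at most $\|z_t^k\|$ and vanishes unless $\|z_t^k\|>4^{-k}$. Hence $\langle g,\tilde z^k-z^k\rangle\le L4^k\|z^k\|^2$, and
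$$\langle g,v^k-z^k\rangle\le CH\Lambda-4^k\|v^k\|^2.\tag{10}$$

*Level 0.* Lemma 2 gives $\langle g,v^0-z^0\rangle\le\mu_0\|v^0-z^0\|^2+CH\Lambda$. Moreover,
$$v^0-z^0=(u-\bar u)+(\bar u-z^0)-\sum_{k\ge1}v^k,\qquad\Big\|\sum_{k\ge1}v^k\Big\|^2\le\frac13\sum_{k\ge1}4^k\|v^k\|^2,$$
where the inequality is Cauchy–Schwarz. Since $3\mu_0=1/(8\kappa)$, we obtain
$$\langle g,v^0-z^0\rangle\le\frac{\|u-\bar u\|^2}{8\kappa}+\mu_0\sum_{k\ge1}4^k\|v^k\|^2+CH\Lambda.\tag{11}$$

*Summing the levels.* Since $\delta_K<2\Lambda/T$,
$$\langle g,\bar u^{\pi_K}-\bar u\rangle\le2\kappa L\delta_KT\le C\Lambda .$$
Now $u-\bar u=\sum_{k=0}^K(v^k-z^k)+(\bar u^{\pi_K}-\bar u)$. Adding (10), (11) and the last display, and using $\mu_0\le1$, gives
$$\langle g,u-\bar u\rangle-\frac{\|u-\bar u\|^2}{8\kappa}\le C(K+1)H\Lambda\le C\Lambda\ln^2T,\tag{12}$$
because $K\le\frac12\log_2T$. The theorem follows from (7), (9) and (12). ∎

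### B.3 Linear Policies: Proof of Theorem 2

Suppose that $\|u_s\|\le b$ for $\tau<s<t$. Then Lemma 3 and the definition of $\mathcal K$ give $\|u_t\|\le2\kappa\cdot12\kappa=b$. By induction, this bound holds for all $t>\tau$. Hence $\|g_t\|\le L$ and
$$\|\phi_t\|^2\le\frac{144\kappa^2}{1-\theta^2}\le CH .$$

Since $\theta\ge\rho$, we have $\|F\|_\theta\le\kappa$. In particular, $\Phi^\pi(\cdot,0)$ is $\kappa$-Lipschitz. Equation (6) reads $\hat u^\pi=F(\hat w-E\hat u^\pi)$. As $\|FE\|_\theta\le1/4$, it follows that
$$\hat u^\pi=M\hat w,\qquad M=\sum_{j\ge0}(-FE)^jF,\qquad\|M\|_\theta\le2\kappa .$$
Thus $\Theta^\star=(\theta^{-i}M_i)_{0\le i<T}$ belongs to $\mathcal K$ and satisfies $\Theta^\star\phi_t=\hat u_t^\pi$. Each block has rank at most $m$, so $\|\Theta^\star\|_{\mathrm{HS}}^2\le4\kappa^2m$.

We now use the analysis of projected gradient descent (Zinkevich, 2003). Let $\eta=\sqrt{m/T}$, and let $\Theta$ and $\Theta'$ be the iterate of round $t$ before and after its update. Since $\mathcal K$ is closed and convex,
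$$\langle g_t,u_t-\hat u_t^\pi\rangle\le\frac{\|\Theta-\Theta^\star\|_{\mathrm{HS}}^2-\|\Theta'-\Theta^\star\|_{\mathrm{HS}}^2}{2\eta}+\frac\eta2\|g_t\|^2\|\phi_t\|^2 .$$
Telescoping within each residue class gives
$$\sum_{t>\tau}\langle g_t,u_t-\hat u_t^\pi\rangle\le\frac{2\kappa^2m(H+1)}{\eta}+C\eta HT\le CH\sqrt{mT}.$$
Together with (7) and (9), this proves the theorem. ∎

### B.4 The Two Variants

*Known plant.* Take $\tau=0$, and let $\hat G$ be $G$ truncated at lag $H$. By (4), we may assume that $T$ exceeds any given constant. Then (5) gives $\varepsilon\le2e\kappa^2/T\le1/(4\kappa)$. Also $P=H$ and $\|g_t\|\le L$. The claim follows from (7) and (12).

*Bounded probes.* Let $n=\lceil\sqrt{HT}\rceil$ and $\tau=nmH$. If $\tau\ge T$ or $T<8$, play $0$ and use (4).

Otherwise send $n$ probes $\pm e_k$ through each input $k$. The signs are independent and uniform, and consecutive probes are $H$ rounds apart. Let $\hat G_ie_k$ be the average, over the probes of input $k$, of the sign times the output $i$ rounds later.

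The disturbances do not depend on the signs, so their contribution to $E_ie_k$ has second moment at most $\kappa^2/n$. Earlier probes contribute at most $2\kappa/T$ in norm. With (5), this gives $\mathbb E\varepsilon^2\le CmH^2/n$. Also $P\le CnmH$.

If $\varepsilon\le1/(4\kappa)$, then $\|g_t\|\le L$, and (7) and (12) apply. Otherwise the inputs are still bounded, and (4) gives $\operatorname{Regret}(T)\le CT\le C\varepsilon^2T$. Therefore
$$\mathbb E\operatorname{Regret}(T)\le C\Big(\frac{mH^2T}{n}+nmH+\Lambda\ln^2T\Big)\le C\big(m\sqrt T\ln^{3/2}T+\Lambda\ln^2T\big).\qquad∎$$

## C LOWER BOUNDS

In both constructions, the instance is drawn at random and independently of the learner. We may therefore condition on the learner's random seed.

### C.1 The Cost of the Unknown Plant: Proof of Theorem 3(a)

The instance has a small unknown input gain, as in Shamir (2013) and Cassel et al. (2020). We analyze it by the van Trees argument (Gill and Levit, 1995).

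Restrict the outputs to a line in $\mathcal Y$, identified with $\mathbb R$. Let $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$ and $f(z)=0$ elsewhere. This is a continuously differentiable density. Its score $s=f'/f$ has mean $0$ and variance $\pi^2$.

Draw the $w_t$ and the coordinates of $T^{1/4}\beta\in\mathbb R^m$ independently from $f$. Set
$$y_{t+1}=w_{t+1}+\langle\beta,u_t\rangle,\qquad c_t(y,u)=y+\|u\|^2 .$$
Since $\|\beta\|^2\le m/\sqrt T\le1$, both (A1) and (A2) hold. The constant policy $-\beta/2$ is $\kappa$-stable. Comparing with it and completing the square gives
$$\mathbb E\operatorname{Regret}(T)\ge\sum_{k=1}^mD_k-\frac{m}{4\sqrt T},\qquad D_k:=\mathbb E\sum_{t<T}\big(u_{t,k}+\beta_k/2\big)^2.\tag{13}$$

We claim that $D_k\ge\sqrt T/160$. We may assume that $D_k\le\sqrt T/4$. Then
$$\mathbb E\sum_{t<T}u_{t,k}^2\le2D_k+\frac{\sqrt T}{2}\le\sqrt T .$$

The joint density of $(\beta,y_{1:T})$ is continuously differentiable and compactly supported in $\beta_k$. Its score in that coordinate is
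$$S=T^{1/4}s(T^{1/4}\beta_k)-\sum_{t<T}u_{t,k}\,s(w_{t+1}).$$
The summands are martingale differences, so $\mathbb ES^2\le2\pi^2\sqrt T$.

Since $u_t$ is a function of the outputs, integration by parts in $\beta_k$ gives $\mathbb E[(u_{t,k}+\beta_k/2)S]=-1/2$. By the Cauchy–Schwarz inequality,
$$D_k\ge\frac{T-1}{4\,\mathbb ES^2}\ge\frac{\sqrt T}{16\pi^2}\ge\frac{\sqrt T}{160}.$$
Substituting in (13) and using $T\ge80$ completes the proof. ∎

### C.2 The Cost of the Policy Class: Proof of Theorem 3(b)

We repeat each node of a shattered tree and branch by majority, following Ben-David et al. (2009). The number of repetitions is adjusted to the gap at the node.

Take $G=0$, so that every member of a static class is $\kappa$-stable. Fix $\delta\in(0,1]$ with $d(\delta)\ge1$. Take a shattered tree of depth $D=\min\{d(\delta),T\}$, and put $n=\lfloor T/D\rfloor$. Since the class is static, each history in the tree can be replaced by a point $y$ with $\|y\|\le\kappa$.

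At a node $(y,v^+,v^-)$, define
$$\lambda=\|v^+-v^-\|,\qquad\nu=\frac{v^+-v^-}{\lambda},\qquad\bar v=\frac{v^++v^-}{2}.$$
Each of $v^+$ and $v^-$ is within $\delta$ of the unit ball, so $4\delta\le\lambda\le4$ and $\|\bar v\|\le2$. The adversary stays at this node for $n'=\min\{n,\lfloor16/\lambda^2\rfloor\}\ge1$ rounds. In these rounds it uses
$$w_t=y,\qquad c_t(\cdot,u)=\frac{\|u-\bar v\|^2}{32}-\xi_t\langle\nu,u-\bar v\rangle,$$
where the $\xi_t$ are independent uniform signs. It then moves to the child given by the sign of $\sum\xi_t$, with ties going to $+$.

A leaf is reached after at most $T$ rounds. Let $f$ be a law in the class that realizes the path. In the remaining rounds, the adversary uses $w_t=0$ and $c_t(\cdot,u)=\|u-f(0)\|^2/32$. Assumptions (A1) and (A2) hold throughout, and $f$ pays nothing in these last rounds.

The learner's expected cost is nonnegative in every round, because $\xi_t$ is independent of $u_t$ and of the past.

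At a node where branch $\sigma$ is taken, $f$ satisfies
$$\sigma\langle\nu,f(y)-\bar v\rangle\ge\frac\lambda2-\delta\ge\frac\lambda4,\qquad\|f(y)-\bar v\|\le\frac{3\lambda}{4}.$$
Its cost at that node is therefore at most $9n'\lambda^2/512-(\lambda/4)\,|\sum\xi_t|$.

Hölder's inequality and the fourth moment of $\sum\xi_t$ give $\mathbb E|\sum\xi_t|\ge\sqrt{n'/3}$. Put $\zeta=\lambda\sqrt{n'}\le4$. Conditionally on reaching the node, the expected cost of $f$ there is at most
$$\frac{9\zeta^2}{512}-\frac{\zeta}{4\sqrt3}\le-\frac{\zeta}{14}.$$

Since $n\ge T/(2D)$ and $\lfloor16/\lambda^2\rfloor\ge8/\lambda^2$, we have $\zeta\ge\sqrt8\,\min\{\delta\sqrt{T/D},1\}$. Summing over the $D$ nodes of the path gives
$$\mathbb E\operatorname{Regret}(T)\ge\frac15\min\big\{\delta\sqrt{TD},\,D\big\}=\frac15\min\Big\{d(\delta),\ \delta\sqrt{Td(\delta)},\ \delta T\Big\}.$$
If $d(\delta)=0$, the right side is $0$, and the same bound follows by using the final costs in all rounds. Taking the supremum over $\delta$ completes the proof. ∎
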